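# Finite Symbolic Solutions for Monotone Monadic First-Order MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the optimal value function of a discounted first-order MDP is a single finite case statement, valid for any number of objects, and how large that statement can be. We answer both questions for *monotone monadic* MDPs, which have fluents with at most one object argument, local quantifier-free dynamics, and existential preconditions and rewards. For this class, deciding whether such a statement exists is 3EXPTIME-complete. When one exists, triply exponentially many cases suffice, whatever the probabilities, rewards and discount factor, and triply exponentially many can be necessary. The question becomes undecidable, and no computable size bound remains, if we allow universal preconditions, universal effects, or one static binary relation. Inside the class, the existence of an optimal first-order *policy* is already undecidable: it is $\Sigma^0_2$-complete.

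## 1 Introduction

Symbolic dynamic programming, introduced by Boutilier, Reiter and Price [2001], works on a first-order Markov decision process (FOMDP) for all domains of objects at once. It represents a value function by a *case statement*, a finite list of formulae with a value attached to each. For a logistics problem, its authors report an optimal value function with seven cases that holds for any number of boxes, trucks and cities. This is the best outcome one can hope for, since one finite expression solves infinitely many MDPs exactly.

That outcome is not guaranteed. Every finite-horizon value function is a case statement, but their limit need not be, as Kersting *et al.* [2004] observed in the blocks world. The stopping rules of later algorithms guarantee an approximation [Wang *et al.*, 2008], and the decidability result of Yang *et al.* [2022] for relational MDPs assumes states of bounded size. Work on MDPs with counters addresses other questions, such as qualitative reachability [Abdulla *et al.*, 2016] and mean payoff with one resource [Brázdil *et al.*, 2016]. We know of no earlier procedure that decides whether an exact finite solution exists for a comparable class with unboundedly many objects, and of no bounds on the size of such a solution.

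In this paper we settle both problems for discounted *monotone monadic* FOMDPs, defined in Section 3. The class contains probabilistic STRIPS with unary predicates and existential goals. It also contains the logistics dynamics with fixed trucks and cities and arbitrarily many boxes. We prove the following.

1. If a finite solution exists in this class, it need only count objects up to a triply exponential *cutoff*. The cutoff does not depend on the numerical parameters (Theorem 1).
2. Triply exponentially many cases can be necessary (Theorem 2). This bound counts distinct values, so no logical simplifier can reduce it.
3. Deciding whether a finite solution exists is 3EXPTIME-complete for the class (Theorem 3).
4. The problem is undecidable once we admit universal preconditions, universal effects, or one static binary relation (Theorem 4).
5. Within the class, deciding whether an optimal first-order policy exists is $\Sigma^0_2$-complete (Theorem 5).

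The main idea is that a finite solution exists only if a finite stock of objects can sustain play that is optimal for an infinite stock. This turns a numerical question into an energy game. We then combine the credit bound of Jurdziński *et al.* [2015] with an induction in the style of Rackoff [1978].

The lower bounds use the squaring technique of Lipton [1976] and Mayr and Meyer [1982]. Courtois and Schmitz [2014] combined that technique with alternation, and Baumann *et al.* [2020] used it at exponential recursion depth. The new difficulty is that an FOMDP has no initial state, so we must control the values of *all* states, including those that no simulation reaches.

Section 2 fixes terminology and Section 3 introduces the class. We derive the cutoff and an exact algorithm in Section 4, the lower bounds in Section 5, and the undecidability results in Section 6.

## 2 First-Order MDPs and Their Solutions

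We use the model of Boutilier *et al.* [2001] and suppress situation arguments. There are finitely many relational *fluents*, and no constants or function symbols for objects. A *state* is a domain of objects with an interpretation of the fluents. It is *finite* if its domain is.

There are finitely many action types $A(\vec y)$. Each has a precondition and finitely many deterministic outcomes (*nature's choices*), whose effects are given by successor state axioms. Outcome probabilities, action rewards and the state reward $R$ are case statements $\mathit{case}[\phi_1,v_1;\dots;\phi_k,v_k]$. Here the $\phi_i$ are first-order formulae that partition state space, and the $v_i$ are numbers. A no-op with action reward 0 is always available.

Throughout, the criterion is expected total reward with discount factor $0<\gamma<1$. The optimal value function $V$ is the unique bounded solution of the Bellman equation, and value iteration converges to it uniformly [Puterman, 1994]. In computational statements, all numbers are rational. We write $L$ for the size of the specification and $\exp_3(m)$ for $2^{2^{2^m}}$.

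An FOMDP is **finitely solvable** if some case statement agrees with $V$ on every finite state.

## 3 Representing Monadic MDPs with Counters

### 3.1 Monotone Monadic FOMDPs

An FOMDP is **monotone monadic** if it satisfies three conditions.

1. **Monadic fluents.** Each fluent has at most one object argument.
2. **Local quantifier-free dynamics.** An outcome of $A(\vec y)$ changes only nullary fluents and fluents of the objects $\vec y$. The new truth values are given by quantifier-free formulae in $\vec y$. The conditions that determine outcome probabilities and action rewards are also quantifier-free.
3. **Existential preconditions and rewards.** The precondition of an action, shared by its outcomes, is an existential formula. The state reward is $\max\{r_i:\xi_i\text{ holds}\}$ for finitely many existential sentences $\xi_i$, one of which is *true*.

Negation and equality may occur freely in the quantifier-free parts.

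### 3.2 Counters and Rules

Suppose there are $u\ge1$ unary fluents. The *type* of an object is the set of unary fluents it satisfies, so there are $d=2^u\ge 2$ types. We describe a state by a pair $(q,x)$. The *control state* $q$ gives the nullary fluents, and $x\in(\mathbb N\cup\{\omega\})^d$ counts the objects of each type. Here $\omega$ stands for any infinite number.

Fix an action type and a control state. Fix also the types of, and equalities among, the action's arguments and the witnesses for its precondition. These data determine whether the witnesses satisfy the precondition, and everything the action then does. The FOMDP is therefore described by finitely many *rules*. A rule $a$ has:

- a control state and a guard $g\in\mathbb N^d$, and it is *enabled* in that control state when $x\ge g$;
- a reward $r_a$;
- outcomes $(p,q',\delta)$ with $p>0$ and $g+\delta\ge0$, each leading to $(q',x+\delta)$ with probability $p$.

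The Bellman equation becomes

$$V(q,x)=\max_{a\text{ enabled}}Q(a,q,x),\tag{1}$$

$$Q(a,q,x)=R(q,x)+r_a+\gamma\sum_{(p,q',\delta)}p\,V(q',x+\delta).\tag{2}$$

A rule is *optimal* if it attains the maximum.

Let $K\ge2$ bound the number of control states, the total number of outcomes of all rules, the absolute values of all entries of guards and updates, and the number of variables in each $\xi_i$. We can take $K=2^{O(L^2)}$, independently of the numerical parameters.

Write $x\wedge t$ for $x$ with each entry capped at $t$. Then $R(q,x)$ is nondecreasing in $x$ and depends only on $q$ and $x\wedge K$. For a set $J$ of coordinates, write $x^J$ for $x$ with the entries in $J$ replaced by $\omega$. A scalar used as a vector has all its entries equal.

### 3.3 Three Properties of the Value Function

**(P1) Monotonicity.** *If $x\le y$, then $V(q,x)\le V(q,y)$.*

Every rule enabled at $x$ is enabled at $y$. So the inequality holds at each stage of value iteration, and in the limit.

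**(P2) Continuity.** *If the entries of $x$ in $J$ are set to $t$, the value tends to $V(q,x^J)$ as $t\to\infty$.*

By induction, the $k$th iterate from $R$ depends only on $q$ and $x\wedge(k+1)K$. The claim follows by uniform convergence.

**(P3) Persistence of equality.** *Let $x\le y$ and $V(q,x)=V(q,y)$, and let $a$ be optimal at $(q,x)$. Then $a$ is optimal at $(q,y)$, and $V(q',x+\delta)=V(q',y+\delta)$ for each outcome of $a$.*

We have $V(q,x)=Q(a,q,x)\le Q(a,q,y)\le V(q,y)$, so equality holds throughout. By (P1), the first inequality holds term by term in Eq. (2). All coefficients $\gamma p$ are positive, so corresponding terms are equal.

### 3.4 Energy Games

An *energy game* is played by the agent and nature on a finite directed graph. Each vertex has an outgoing edge and an owner, who picks the next edge. Each cycle contains a vertex of the agent. Edges carry weights in $\{-K,\dots,K\}^{d'}$, where $d'\le d$. The agent *wins with credit* $z$ if it can keep $z$ plus the accumulated weight nonnegative forever, in every coordinate. We use the following result.

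**Credit bound** [Jurdziński *et al.*, 2015, Proposition 2.4 and Lemma 3.1]. *Suppose the graph has $\nu$ vertices, and the agent wins from a vertex with some finite credit. Then it wins from that vertex with credit $(4\nu K)^{2(d+2)^3}$ in every coordinate.*

## 4 Exact Dynamic Programming

### 4.1 A Cutoff on the Number of Objects

Suppose that $V$ takes finitely many values on finite states. We make no assumption about how many values there are, or how close together they lie. Define

$$C_0=K,\qquad C_{i+1}=C_i^{(d+2)^5},\qquad N=C_d=K^{(d+2)^{5d}}.\tag{3}$$

We establish the following for $i=0,\dots,d$.

> $(S_i)$ If fewer than $i$ coordinates lie outside $J$, and $x_j\ge C_i$ for all $j\in J$, then $V(q,x)=V(q,x^J)$.

The statement $(S_0)$ is vacuous. Assume $(S_i)$ for some $i<d$, and put $C=C_i$. To obtain $(S_{i+1})$, it suffices to treat a set $J$ whose complement $I$ has exactly $i$ elements. Write $x=(w,z)$, with $w$ indexed by $I$ and $z$ by $J$. Call $w$ *large* if some entry is at least $C$, and *small* otherwise.

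**Large vectors.** Suppose $w_k\ge C$ and $z\ge C$. We have $x\le x^J\le x^{J\cup\{k\}}$, and $(S_i)$ equates the values at the two ends. By (P1),

$$V(q,w,z)=V(q,w,\omega)\quad\text{whenever $w$ is large and } z\ge C.\tag{4}$$

**A game of optimal rules.** We build an energy game on the coordinates $J$. The agent owns the pairs $(q,w)$ with $w$ small, and a sink with a loop of weight zero.

From $(q,w)$, the agent may choose any rule $a$ that is *optimal at $(q,w,\omega)$*. It then moves, with weight zero, to nature's vertex $(q,w,a)$. Nature picks an outcome $(p,q',\delta)$ of $a$. This edge has weight $\delta_J$. It leads to $(q',w+\delta_I)$ if $w+\delta_I$ is small, and to the sink otherwise. The game has at most $1+2KC^{d-1}\le3C^d$ vertices.

**Some finite credit wins.** Fix a vertex $(q,w)$. By (P2), the numbers $V(q,w,t)$ converge to $V(q,w,\omega)$. They range over a finite set, so

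$$V(q,w,z)=V(q,w,\omega)$$

for some finite $z$. Let the agent start with this credit, regard its current energy as $z$, and always choose a rule optimal at $(q,w,z)$. By (P3), the choice is legal in the game, and the displayed equality holds again after every outcome. The rule is enabled at $(q,w,z)$, so the energy stays nonnegative. Hence the agent wins.

By the credit bound, the agent wins from every $(q,w)$ with credit

$$B=(12\,C^{d+1})^{2(d+2)^3}.$$

Since $C\ge2$ and $d\ge2$, we have $B+C\le C^{2(d+5)(d+2)^3+1}\le C_{i+1}$.

**Winning the game loses no value.** Let $Z$ be the set of states $(q,w,z)$ with $z\ge C$ such that either $w$ is large, or $w$ is small and the agent wins from $(q,w)$ with credit $z-C$. A credit entry $\omega$ imposes no constraint. Put

$$\Delta=\sup_{(q,w,z)\in Z}\big[V(q,w,\omega)-V(q,w,z)\big]\ \ge 0.$$

For large $w$, the difference is zero by Eq. (4). For small $w$, let $a$ be the first move of a winning strategy. Because $z\ge C\ge K$, the rule $a$ is enabled at $(q,w,z)$, and $R(q,w,z)=R(q,w,\omega)$. Every outcome of $a$ leads to a state in $Z$. Since $a$ is optimal at $(q,w,\omega)$,

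$$V(q,w,\omega)-V(q,w,z)\le Q(a,q,w,\omega)-Q(a,q,w,z)\le\gamma\Delta.$$

Thus $\Delta\le\gamma\Delta$, and so $\Delta=0$. Every state with $z\ge C_{i+1}$ lies in $Z$, which proves $(S_{i+1})$.

Now apply $(S_d)$ with $J$ a singleton. It says that $V$ does not depend on the exact size of an entry that is at least $N$. Capping the entries one at a time gives $V(q,x)=V(q,x\wedge N)$.

The conditions "exactly $j$ objects have this type" and "at least $N$ objects have this type" are first-order. So this identity yields a case statement, and a case statement has finitely many values. We have proved:

**Theorem 1** *For a monotone monadic FOMDP, with $N$ as in Eq. (3), the following are equivalent:*

*(a) the FOMDP is finitely solvable;*

*(b) $V$ takes finitely many values on finite states;*

*(c) $V(q,x)=V(q,x\wedge N)$ for all states, finite or infinite.*

*When these hold, $K(N+1)^d\le\exp_3(O(L))$ cases suffice.*

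### 4.2 The Algorithm

The game above depends on the unknown function $V$, but only its size enters the cutoff. So we never have to construct it, and can proceed as follows.

1. Form the finite MDP on the states $(q,x)$ with $x\le N$, capping every successor at $N$. Compute its optimal value function $U$ by linear programming.
2. Put $\hat U(q,x)=U(q,x\wedge N)$. Test whether $\hat U$ satisfies Eqs. (1) and (2) at every $x\le N+K$.
3. If it does, output $\hat U$ as a case statement. Otherwise report that none exists.

For $\hat U$, both sides of Eq. (1) depend only on $q$ and $x\wedge(N+K)$. If the test succeeds, then $\hat U$ is a bounded solution everywhere, so $\hat U=V$. Conversely, if the FOMDP is finitely solvable, Theorem 1(c) shows that $V$ solves the Bellman equation of the capped MDP. Then $\hat U=V$, and the test succeeds.

The running time is polynomial in $L$ and $K(N+K)^d$. Finite solvability is therefore in 3EXPTIME.

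### 4.3 An Illustration

A truck holds $t$ boxes, and the task ends when one is delivered. *Carrying* a box succeeds with probability $p_1$, and failure changes nothing. *Throwing* a box succeeds with probability $p_2$, and failure destroys the box. Both probabilities lie in $(0,1)$, and each action pays its success probability. Put $v(p)=p/(1-\gamma+\gamma p)$.

If $p_2\le p_1$, the value is $v(p_1)$ for every $t\ge1$, and two cases suffice.

If $p_2>p_1$, the value at $t=\omega$ is $v(p_2)$, and throwing is the only optimal action there. Nature can exhaust any finite stock by making every throw fail. By (P3) and (P2), the values at finite $t$ never reach $v(p_2)$ but converge to it, so no case statement exists.

Thus the numerical parameters can determine whether a finite solution exists, although they have no effect on the cutoff.

## 5 Lower Bounds

We describe our examples as *token programs*. Objects are tokens and types are counters. A *step* may require a token in a counter, and may move it to another counter, written $c\to c'$. The step pays 0 or 1, and passes to a control state chosen uniformly from at most three.

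The state reward is zero, and unused control states have no steps. Values are nonnegative, so we can ignore the no-op, provided that a state with no enabled step is given value 0. Token programs are monotone monadic FOMDPs. In this section and the next, all states are finite.

### 5.1 Counting to a Triple Exponential

Put $n=2^m$ and $e=2^{2^n}=\exp_3(m)$. An *operation* $o$ is a move or a skip, and takes one step. The procedure $\mathrm{Rep}_0(o)$ performs $o$ twice. For $1\le\ell\le n$, the procedure $\mathrm{Rep}_\ell(o)$ is as follows.

```
Rep[ℓ-1](free → out[ℓ])
repeat as often as the agent chooses:
    out[ℓ] → out'[ℓ]
    Rep[ℓ-1](free → in[ℓ])
    repeat as often as the agent chooses:
        in[ℓ] → in'[ℓ];  o
    Rep[ℓ-1](in'[ℓ] → free)
Rep[ℓ-1](out'[ℓ] → free)
```

All these steps are deterministic and pay 0. The control state records the level, the position in the text, and a name for $o$. Five names suffice, since $o$ is either the top-level operation or one of four moves of level $\ell+1$.

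A call from level $\ell$ moves a token from *free* to a *return counter*. This counter is indexed by $\ell$, the calling position and the name of $o$. A return to level $\ell$ moves a token from any return counter of that level back to *free*, and resumes as its index dictates. The return counters and the four counters in the text are the *work counters* of level $\ell$. A state is *clean* if all work counters are empty.

**Size of the specification.** A counter is named by a tag and a level, written in binary in the unary fluents. The current level is written in nullary fluents. Steps refer only to the levels $\ell$ and $\ell\pm1$, and test only whether $\ell=0$ or $\ell=n$. Binary equality and successor have quantifier-free descriptions of size polynomial in $m$. So the procedures have a specification of polynomial size, with $m+O(1)$ unary fluents.

**Behavior.** Start $\mathrm{Rep}_\ell(o)$ with the work counters of levels at most $\ell$ empty, and suppose $o$ does not touch them. For the moment, assume that *free* and the source of $o$ never run out. We claim that exactly one execution reaches the end, that it performs $o$ exactly $2^{2^\ell}$ times, and that it leaves those counters empty.

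This is clear for $\ell=0$. For $\ell>0$, each completed call performs its operation $k=2^{2^{\ell-1}}$ times, by induction. It returns correctly, because only one return counter of level $\ell$ is occupied.

In a pass through the outer loop, *in* receives $k$ tokens and *in′* must then supply $k$. So the inner loop runs exactly $k$ times, and both counters end empty. The same argument for *out* and *out′* forces exactly $k$ passes. Thus $o$ is performed $k^2$ times, as claimed.

Now let $o$ touch neither *free* nor any work counter. The length of the complete execution of $\mathrm{Rep}_n(o)$ does not depend on $o$. Neither does the number $F$ of free tokens it needs. From a clean state, $\mathrm{Rep}_n(o)$ can be completed exactly when $\mathit{free}\ge F$ and $o$ can be performed $e$ times.

### 5.2 Games with Finitely Many Values

A *counter game* has finitely many locations and finitely many *main counters*, grouped in pairs $c,\bar c$. Its operations are skips and moves within a pair. A *position* is a location together with the contents of the main counters.

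At a location, the agent chooses an instruction $(o_1,o_2;\lambda',\lambda'')$. The instruction is *playable* if $o_1$, followed by $e$ copies of $o_2$, can be performed. An opponent then picks the next location, $\lambda'$ or $\lambda''$. The agent wins by playing forever.

Call the game *guarded* if it has both of the following.

- A location *safe* with the instruction $(\text{skip},\text{skip};\mathit{safe},\mathit{safe})$.
- At every location, for each main counter $c$ with partner $\bar c$, the *escape* instruction $(c\to\bar c,\,c\to\bar c;\mathit{safe},\mathit{safe})$.

An escape is playable exactly when its source holds more than $e$ tokens.

We turn a guarded game $G$ into a token program $M(G)$. An instruction becomes a *round*: perform $o_1$, run $\mathrm{Rep}_n(o_2)$, and take a last step that pays 1 and picks $\lambda'$ or $\lambda''$ by a fair coin. In addition, at any location, a token in a work counter enables a step to a control state *top*. This step pays 1, and *top* has a loop that pays 1.

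**Values at locations.** A state that is not clean has value $1/(1-\gamma)$. A clean state with $\mathit{free}<F$ has value 0.

From a clean state with $\mathit{free}\ge F$, a round can be completed exactly when its instruction is playable. It then takes a fixed number $T>e$ of steps, and ends in a clean state with *free* unchanged. A round that is never completed pays nothing. So the value depends only on the position, and it is at most

$$v^*=\frac{\gamma^{T-1}}{1-\gamma^T}.$$

A winning position has value $v^*$. Conversely, a position of value $v^*$ has a playable instruction whose two successors both have value $v^*$, so it is winning.

Every position with a main counter above $e$ is winning, by an escape. Only finitely many other positions exist. Hence $V$ takes finitely many values at locations.

**Values inside rounds.** Here the counters may have arbitrary contents. Call a state *final* if its next step is the last step of the round. By the preceding argument, the values of final states form a finite set $\Phi$.

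For $\varphi\in\Phi$, let $U_{\varphi,t}$ be the set of states inside a round from which a final state of value at least $\varphi$ is reachable, within that round, in at most $t$ steps. These sets are upward closed by (P1), and they increase with $t$. By Dickson's lemma, an increasing chain of upward closed subsets of $\mathbb N^d$ is eventually constant. So for each $\varphi$, the chain is constant from some $t_\varphi$ on.

The steps before a final state are deterministic and pay 0. A state inside a round therefore has value 0, or value $\gamma^t\varphi$ for some $\varphi\in\Phi$ and $t\le t_\varphi$. With Theorem 1, this gives:

**Lemma 1** *For every guarded game $G$, the FOMDP $M(G)$ is finitely solvable. At a location, a clean state with $\mathit{free}\ge F$ has value at most $v^*$, with equality exactly when its position is winning.*

Take the game with the single location *safe* and no main counters. Its program is deterministic. Along a complete round from a clean state, the values are $\gamma^t(1+\gamma v^*)$ for $t=T-1,\dots,0$. These are more than $e$ distinct numbers, so we have:

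**Theorem 2** *For every $m$ there is a deterministic monotone monadic FOMDP, of size polynomial in $m$ and with $m+O(1)$ unary fluents, with the following property. For every $\gamma\in(0,1)$, it is finitely solvable, and every case statement for its optimal value function has at least $\exp_3(m)$ cases.*

For these parameters, Theorem 1 gives the upper bound $\exp_3(m+O(\log m))$.

### 5.3 Hardness of Finite Solvability

A language in 3EXPTIME is accepted by an alternating Turing machine that uses doubly exponential space and halts on every branch [Chandra *et al.*, 1981]. Given an input, encode the two halves of the tape as numbers in the usual way [Minsky, 1967]. This yields an alternating three-counter machine of polynomial size. It starts with empty counters, and they never exceed $e=\exp_3(m)$ for some $m$ polynomial in the input length.

We make this machine a counter game $G_0$.

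- Counter value $j$ is represented by $j$ tokens in $c_i$ and $e-j$ tokens in $\bar c_i$.
- Increments and decrements use $o_1$.
- A zero branch consists of two instructions, with $o_2=\bar c_i\to c_i$ and then $o_2=c_i\to\bar c_i$.
- The agent makes the existential choices and the opponent the universal ones.
- Accepting locations loop, and rejecting locations have no instruction.

The agent wins from the start position exactly when the machine accepts.

Add two chains of three instructions each, beginning at new locations $\alpha$ and $\beta$. In both chains, the $i$th instruction moves $e$ tokens from $c_i$ to $\bar c_i$. The $\alpha$-chain ends at *safe*, and the $\beta$-chain ends at the start location of $G_0$. Add *safe* and all escapes, and call the resulting guarded game $G$. Write $V_\alpha=V(\alpha,x)$ and $V_\beta=V(\beta,x)$ for the values in $M(G)$.

**If the machine accepts, then $V_\alpha=V_\beta$ for every $x$.** This is immediate when $x$ is not clean or $\mathit{free}<F$. Otherwise, the two chains offer the same moves, escapes and rewards. On completing either chain, the agent has $\bar c_i\ge e$ for all $i$. Extra tokens do no harm, so it is at a winning position in both cases, and the value there is $v^*$.

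**If the machine rejects, then $V_\alpha>V_\beta$ for some $x$.** Take the clean state with $\mathit{free}=F$, $c_i=e$ and $\bar c_i=0$. Each pair holds only $e$ tokens, so no escape is ever playable. The agent wins from $\alpha$ and loses from $\beta$. Now apply Lemma 1.

It remains to turn a gap between these values into infinitely many values. Add counters *fuel* and *spent*, which $M(G)$ ignores. Add also a control state *entry* with two steps, both paying 0.

- The first moves $\mathit{fuel}\to\mathit{spent}$, and goes to *entry* or $\alpha$ by a fair coin.
- The second moves nothing, and goes to *entry* or $\beta$ by a fair coin.

Put $\kappa=\gamma/(2-\gamma)$. When $V_\alpha\ge V_\beta$, the value at *entry* with $t$ units of fuel is

$$f(t)=\kappa V_\alpha-\kappa\,(V_\alpha-V_\beta)\,(\gamma/2)^t.\tag{5}$$

To check this, substitute $f$ into the Bellman equation. For $t\ge1$, the first step gives $\gamma(f(t-1)+V_\alpha)/2=f(t)$. The second step gives $\gamma(f(t)+V_\beta)/2\le f(t)$, with equality at $t=0$.

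If the machine accepts, the value at *entry* is always $\kappa V_\alpha$. By Lemma 1, the whole program then has finitely many values. If the machine rejects, Eq. (5) gives infinitely many. The construction takes polynomial time, so Theorem 1 and Section 4.2 yield:

**Theorem 3** *Finite solvability of monotone monadic FOMDPs is 3EXPTIME-complete. Hardness holds for every fixed rational $\gamma\in(0,1)$, with rewards in $\{0,1\}$ and probabilities in $\{\frac12,1\}$.*

## 6 Limits of Decidability

### 6.1 Relaxing the Three Conditions

Let $M$ be a deterministic two-counter machine started with empty counters. Its instructions are increments and tests of the form "if $c>0$, decrement $c$ and go to $q'$; otherwise go to $q''$." Whether $M$ halts is undecidable [Minsky, 1967]. For each relaxation, we construct an FOMDP that is finitely solvable if $M$ halts, and has infinitely many values otherwise.

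**Universal preconditions or universal effects.** We adapt the budget construction for lossy counter machines [Mayr, 2003]. Give $M$ a clock counter that is incremented after every original instruction.

Every step of the program pays 1. Increments draw tokens from a counter *pool*, and decrements return them. The zero branch of a test has one of two implementations.

- With universal preconditions, it requires that no object have type $c$.
- With universal effects, it is always enabled, and it moves every object of type $c$ to an inert counter *junk*.

A *restart* routine uses tests to drain each counter of $M$ into the pool, and then enters the initial state of $M$. The halting state leads to this routine. At every control state of $M$ or of the routine, the agent may also move one token from a counter or the pool to *junk*, and jump to the beginning of the routine.

Call the number of tokens in the pool and the counters of $M$ the *budget*. It never increases. The value of a state is $(1-\gamma^\tau)/(1-\gamma)$, where $\tau\le\infty$ is the length of a longest run.

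Suppose $M$ halts, using at most $S$ tokens. With a budget above $S$, the agent can discard one token and then repeat the halting computation forever. With a budget of at most $S$, there are only finitely many relevant configurations. So $V$ is a case statement.

Suppose $M$ does not halt, and consider an infinite run. Its budget is eventually constant. From then on nothing is discarded, so zero branches are taken only on empty counters. The run cannot stay in the restart routine forever. Nor can it stay in $M$ forever, since the clock would exceed the budget. It therefore performs a full restart, after which it simulates $M$ faithfully and never leaves $M$. This is a contradiction.

So $\tau$ is always finite, by König's lemma. It is at least the budget, since tokens can be discarded one by one. Hence there are infinitely many values.

**One static binary relation.** Here we follow an idea from the undecidability proof for Datalog boundedness [Gaifman *et al.*, 1993]. We use a static edge relation $E$, a static unary fluent *Zero*, and unary *pointers* $X_1,X_2,H$. The actions below require that each pointer hold of some object, and that the process has not ended.

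- *Start* moves $X_1$ and $X_2$ to a *Zero* object, moves $H$ anywhere, and enters the initial state of $M$.
- *Simulate* executes one instruction, or idles in the halting state. An increment moves $X_i$ forward along an edge, and a decrement moves it backward. A zero branch requires $X_i$ to be on a *Zero* object. In every case, $H$ moves backward along an edge.
- *Finish* pays 1 and ends the process. It is enabled if $M$ is in its halting state with $H$ on a *Zero* object, or if some pointer holds of two objects.

No other action pays. Conditions 2 and 3 of Section 3.1 hold. The value is $\gamma^j$, where $j$ is the least number of steps needed to enable *Finish*. It is 0 if *Finish* cannot be enabled.

Suppose $M$ does not halt. Take a directed path $0,1,\dots,t$ with *Zero* only at 0. Place $X_1,X_2$ at 0 and $H$ at $t$, with control in the halting state. After any *Start*, the simulation is faithful and never halts. So $j=t$, and there are infinitely many values.

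Suppose $M$ halts in $t$ steps. A state with a missing pointer has value 0. Otherwise, a duplicated pointer gives $j=0$. In the remaining states, the pointers stay unique.

In a shortest run that enables *Finish*, no step precedes a *Start*, since *Start* overwrites the pointers and the control. The run is thus at most one *Start* followed by $i$ simulation steps. The moves of $H$ then exhibit an $E$-walk of length $i$ from a *Zero* object. If $i>t$, the agent can instead start afresh and simulate the halting computation on the first $t$ edges of that walk.

Hence $j\le t+1$ whenever $j$ is finite. For each fixed $j$, regression expresses "*Finish* can be enabled within $j$ steps" in first-order logic. So $V$ is a case statement.

Finally, suppose that in one of these three classes the number of cases needed had a computable bound. We could then confirm that $M$ does not halt by searching for finite states with more distinct values than the bound allows. This is impossible, and we have:

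**Theorem 4** *Extend monotone monadic FOMDPs with any one of universal preconditions, universal effects, or one static binary relation. Then finite solvability is undecidable, and no computable function of $L$ bounds the number of cases needed by finitely solvable instances. This holds for deterministic actions and every fixed rational $\gamma\in(0,1)$.*

### 6.2 First-Order Policies

A *first-order policy* gives, for each action type $A$, a formula $\pi_A(\vec y)$ that selects instances of $A$. It is *optimal* if, in every finite state, it selects at least one action and selects only optimal actions.

A finite solution yields such a policy by the extraction step of Boutilier *et al.* [2001]. A policy may exist even when $V$ has infinitely many values, so one might hope to search for it directly. However, a policy depends on *differences* of values, and these need not be monotone. We use them to simulate zero tests by cancellation. The comparison of two copies of a machine is in the spirit of Jančar [1995].

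Deciding whether a computably enumerable set $W$ is finite is $\Sigma_2^0$-complete [Soare, 1987]. Given $W$, build a deterministic counter machine with input $t$ in its first counter. It empties its other counters, waits until $t$ distinct elements of $W$ have been enumerated, and halts with output $(-1)^t$.

The token program has control states $(q,\sigma)$, where $q$ is a machine state and $\sigma=\pm1$. An increment moves a token from the pool and preserves $\sigma$. A test on $c$, with successors $q'$ and $q''$ as above, passes with probability $1/3$ each to three auxiliary control states. Each of these has a single step:

1. move $c\to\mathit{pool}$ and go to $(q',\sigma)$;
2. go to $(q'',\sigma)$;
3. require a token in $c$, move nothing, and go to $(q'',-\sigma)$.

A halting state has one step, which ends the process and pays 1 if $\sigma$ equals the output. No other step pays. A control state *choose* has two parameterless steps, to $(q_0,+1)$ and $(q_0,-1)$, where $q_0$ is the initial machine state.

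Put $D(q,x)=V((q,+1),x)-V((q,-1),x)$. At a test, write $x'$ for the result of moving $c\to\mathit{pool}$. Then

$$D(q,x)=\frac{\gamma^2}{3}\cdot\begin{cases}D(q',x')+D(q'',x)-D(q'',x)&\text{if }x_c>0,\\[2pt] D(q'',x)&\text{if }x_c=0.\end{cases}$$

Only the correct branch survives. At an increment, $D$ is $\gamma$ times its next value, or 0 if the pool is empty. At a halting state, $D$ is the output.

Therefore $D(q_0,x)$ is a positive multiple of the output if the machine halts without running out of tokens. Otherwise it is 0. For an infinite run, this follows because $D$ is bounded and each instruction contributes a factor of at most $\gamma$.

Suppose $W$ has $k$ elements. At *choose*, select the sign $(-1)^t$ for $t\le k$, and $+1$ for $t>k$. Elsewhere, select the unique step if it is enabled, and the no-op if not. This policy is first-order and optimal.

Suppose $W$ is infinite. For every $t$ and every sufficiently large pool, the only optimal action at *choose* has sign $(-1)^t$. But two monadic structures that differ only in having $t$ or $t+1$ objects of one type agree on all sentences of quantifier rank at most $t$. So no first-order policy is optimal.

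For the upper bound, optimality of a given policy in a given finite state is decidable. The existence of a policy that is optimal in all finite states is thus a $\Sigma_2^0$ statement. We conclude:

**Theorem 5** *For every fixed rational $\gamma\in(0,1)$, deciding whether a monotone monadic FOMDP has an optimal first-order policy is $\Sigma^0_2$-complete.*

## 7 Concluding Remarks

For discounted monotone monadic FOMDPs, symbolic dynamic programming can be replaced by a complete procedure, which either returns the exact optimal value function as a case statement or reports that none exists. In the worst case, triply exponential output and time are unavoidable. No such procedure exists for the three extensions of Section 6.1, or for policies in place of value functions.

Two questions remain. Our upper bound does not cover the logistics domain with unboundedly many trucks and cities. Its intended states are forests of bounded depth, whereas our construction with a binary relation uses long paths, so finite solvability may be decidable for such domains. Our argument also uses discounting in an essential way, and we do not know whether a cutoff exists for undiscounted criteria.
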